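# A short proof of the Loewner pencil factorization and its consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the main result of Zhang, Gosea and Antoulas on the Loewner matrix pencil. The result factors the pencil through two rational Krylov matrices. When both have rank equal to the order $n$ of the system, it also determines the rank of the Loewner matrix, the transfer function and the eigenvectors. We obtain the factorization from the fact that two points determine a line, and the consequences by cancelling the Krylov factors. No resolvent identity and no formula for a pseudoinverse are needed, and the Moore–Penrose inverse may be replaced by any inner inverse. Under the same rank condition, the rank of the Loewner matrix is the McMillan degree. It equals $n$ exactly when the descriptor matrix $E$ is invertible.

**Keywords:** Loewner matrix, data-driven modeling, generalized inverse, singular pencil, McMillan degree.

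## 1 Introduction

Dynamical systems arising in applications are often too large to simulate repeatedly, or are known only through measurements. Model reduction and system identification address these two situations, and rational interpolation is a tool common to both. The books [1, 3] give an account of the field.

The Loewner framework of Mayo and Antoulas [11] builds a model from samples of a transfer function. With more samples than necessary, the resulting pencil is singular or rectangular. One remedy is to compress it by a singular value decomposition, as in [7, 10, 11]. Another, due to Antoulas [2], is to keep the pencil and use a generalized inverse.

Zhang, Gosea and Antoulas [15, Lemma 2.1] collect the basic facts in one statement. The Loewner quadruple is a projection of the underlying system by two Krylov matrices. If these have rank equal to the order of the system, the quadruple reveals the degree, reproduces the transfer function through a Moore–Penrose inverse, and has explicit eigenvectors. The sensitivity analysis in [15], which we do not revisit, rests on this statement.

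The proof in [15] has two computational parts. The factorization is obtained by substituting a resolvent identity, once for the Loewner matrix and once for the shifted Loewner matrix (see also [8, 11]). The transfer function is then recovered from a closed formula for the pseudoinverse of a product of three matrices, which is quoted without proof. We remove both computations. The first is replaced by comparing two polynomials of degree at most one at two points. The second is replaced by cancelling two factors in the equation $NGN=N$.

The ingredients are known, and our contribution is the shorter proof they give together. The two values being compared are the entrywise form of identities in [11], and two-point conditions of this kind are used for structured realizations in [13]. The cancellation is a standard device in the theory of generalized inverses [5, 12]. The rank and eigenvector steps are in substance the usual ones; see [15] and, for related pencils, [6, 10].

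Section 2 contains the theorem and its complete proof. Section 3 explains the rank condition and treats the McMillan degree for singular $E$, where the statement in [15] needs a correction. Section 4 gives two examples, and Section 5 concludes.

## 2 The Loewner pencil and its factorization

Let $\Sigma$ be the system
$$E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),$$
with real or complex matrices $E,A$ of size $n\times n$, $B$ of size $n\times m$ and $C$ of size $p\times n$. Write
$$P(s)=sE-A,\qquad \Phi(s)=P(s)^{-1},\qquad H(s)=C\Phi(s)B .$$
Choose left points $\mu_1,\dots,\mu_q$ and right points $\lambda_1,\dots,\lambda_k$ at which $P$ is invertible, with $\mu_i\ne\lambda_j$ for all $i,j$. For directions $\ell_i\in\mathbb C^p$ and $r_j\in\mathbb C^m$, the data are
$$v_i^T=\ell_i^TH(\mu_i),\qquad w_j=H(\lambda_j)r_j .$$
Let $\mathbb V$ have rows $v_i^T$, let $\mathbb W$ have columns $w_j$, and define the $q\times k$ Loewner and shifted Loewner matrices by
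$$\mathbb L_{ij}=\frac{v_i^Tr_j-\ell_i^Tw_j}{\mu_i-\lambda_j},\qquad
(\mathbb L_s)_{ij}=\frac{\mu_i\,v_i^Tr_j-\lambda_j\,\ell_i^Tw_j}{\mu_i-\lambda_j}.$$
By construction, the quadruple $(\mathbb W,\mathbb L,\mathbb L_s,\mathbb V)$ depends on $\Sigma$ only through values of $H$. The Loewner pencil $N(s)=\mathbb L_s-s\mathbb L$ has entries
$$N(s)_{ij}=\frac{(\mu_i-s)\,v_i^Tr_j+(s-\lambda_j)\,\ell_i^Tw_j}{\mu_i-\lambda_j}. \tag{2.1}$$

The Krylov matrix $\mathcal K_L\in\mathbb C^{q\times n}$ has rows $y_i^T$, and $\mathcal K_R\in\mathbb C^{n\times k}$ has columns $x_j$, where
$$y_i^T=\ell_i^TC\Phi(\mu_i),\qquad x_j=\Phi(\lambda_j)Br_j .$$
The rank condition is
$$\operatorname{rank}\mathcal K_L=\operatorname{rank}\mathcal K_R=n. \tag{2.2}$$

We put $P(\infty)=E$ and $N(\infty)=-\mathbb L$. An *eigenvalue* of a pencil, square or not, is a point of $\mathbb C\cup\{\infty\}$ at which its rank is less than its maximal rank. The *eigenvectors* are the nonzero right and left null vectors at that point. An *inner inverse* of a matrix $M$ is any $G$ with $MGM=M$. The Moore–Penrose inverse $M^+$ is one, and we use no other property of it.

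**Theorem 2.1.** *The Loewner quadruple factors as*
$$\mathbb W=C\mathcal K_R,\qquad \mathbb L=-\mathcal K_LE\mathcal K_R,\qquad \mathbb L_s=-\mathcal K_LA\mathcal K_R,\qquad \mathbb V=\mathcal K_LB. \tag{2.3}$$
*If (2.2) holds, then:*

1. *$\operatorname{rank}N(s)=\operatorname{rank}P(s)$ for all $s$, and $\operatorname{rank}\mathbb L=\operatorname{rank}E$. For a minimal realization with $E$ invertible, $\operatorname{rank}\mathbb L$ is therefore the McMillan degree $n$.*

2. *If $s\in\mathbb C$ is not an eigenvalue of $P$, then $H(s)=\mathbb WG\mathbb V$ for every inner inverse $G$ of $N(s)$. In particular,*
$$H(s)=\mathbb W(\mathbb L_s-s\mathbb L)^+\mathbb V .$$

3. *The pencils $N$ and $P$ have the same eigenvalues. If $\hat{\mathbf q},\hat{\mathbf p}$ are right and left eigenvectors of $P$ for $\lambda$, then*
$$\mathbf q=\mathcal K_R^+\hat{\mathbf q},\qquad \mathbf p^T=\hat{\mathbf p}^T\mathcal K_L^+$$
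*are right and left eigenvectors of $N$ for $\lambda$.*

The pencil $N$ may be singular or rectangular, and $P$ need not be diagonalizable.

*Proof.* By definition $Cx_j=w_j$ and $y_i^TB=v_i^T$, which gives the formulas for $\mathbb W$ and $\mathbb V$. The polynomial $y_i^TP(s)x_j$ has degree at most one, and
$$y_i^TP(\lambda_j)x_j=y_i^TBr_j=v_i^Tr_j,\qquad y_i^TP(\mu_i)x_j=\ell_i^TCx_j=\ell_i^Tw_j .$$
The polynomial (2.1) has degree at most one and takes the same values at these two points. Hence
$$N(s)=\mathcal K_LP(s)\mathcal K_R. \tag{2.4}$$
Comparing coefficients gives the rest of (2.3), so (2.4) also holds at $s=\infty$.

Under (2.2), $\mathcal K_L$ is injective and $\mathcal K_R$ is surjective. The linear map $X\mapsto\mathcal K_LX\mathcal K_R$ therefore preserves rank, and in particular is one-to-one. This proves part 1 and the equality of the eigenvalues.

For part 2, insert (2.4) into $NGN=N$ and cancel the outer factors $\mathcal K_L$ and $\mathcal K_R$. What remains is $P\,\mathcal K_RG\mathcal K_L\,P=P$. Thus $\mathcal K_RG\mathcal K_L=\Phi(s)$, and $\mathbb WG\mathbb V=C\Phi(s)B=H(s)$.

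For part 3, cancelling in $MM^+M=M$ gives $\mathcal K_R\mathcal K_R^+=I=\mathcal K_L^+\mathcal K_L$. So $\mathcal K_R\mathbf q=\hat{\mathbf q}\ne0$ and $\mathbf p^T\mathcal K_L=\hat{\mathbf p}^T\neq0$, and by (2.4)
$$N(\lambda)\mathbf q=\mathcal K_LP(\lambda)\hat{\mathbf q}=0,\qquad \mathbf p^TN(\lambda)=\hat{\mathbf p}^TP(\lambda)\mathcal K_R=0. \qquad\blacksquare$$

**Remark 2.1.** If $k>n$, then $N(s)$ has null vectors for every $s$, so a null vector alone does not identify an eigenvalue. This is why part 3 is stated in terms of a drop in rank. Away from the eigenvalues the kernel of $N(s)$ is $\ker\mathcal K_R$, and the vector $\mathbf q$ lies outside this common kernel.

## 3 The rank condition and its impact on the McMillan degree

Theorem 2.1 does not depend on this section. Here we compare its hypotheses with those of [15] and complete part 1 for singular $E$.

### 3.1 The role of the rank condition

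The hypothesis in [15] is worded as full rank of the product $\mathcal K_L\mathcal K_R$. The proof there uses full column rank of $\mathcal K_L$ and full row rank of $\mathcal K_R$. This is (2.2), or equivalently $\operatorname{rank}(\mathcal K_L\mathcal K_R)=n$.

No generality is lost by this reading. By (2.3), the conclusion $\operatorname{rank}\mathbb L=n$ asserted in [15] forces both (2.2) and the invertibility of $E$. Theorem 2.1 therefore covers every case in which that statement is true.

### 3.2 The case of singular $E$

For singular $E$ we have $\operatorname{rank}\mathbb L<n$, even if the realization is minimal (Example 4.2). Under (2.2), however, the rank is still the McMillan degree, that is, the number of poles of $H$ counted with multiplicity and including those at infinity.

The relation between the degree and $\operatorname{rank}E$ is classical [14]. We derive it from two standard facts [4, 9]:

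- The McMillan degree is unchanged by a Möbius change of variable.
- The McMillan degree of a proper rational matrix $\sum_{j\ge0}h_jz^{-j}$ is the rank of the block Hankel matrix $[h_{i+j-1}]_{i,j\ge1}$.

**Proposition 3.1.** *If (2.2) holds, then $\operatorname{rank}\mathbb L$ is the McMillan degree of $H$, whether or not $E$ is invertible.*

*Proof.* Choose $\sigma\in\mathbb C$ with $P(\sigma)$ invertible and put $T=\Phi(\sigma)E$. Then
$$\Phi(s)=\bigl(I-(\sigma-s)T\bigr)^{-1}\Phi(\sigma), \tag{3.1}$$
so $H(\sigma-1/z)=\sum_{j\ge0}CT^j\Phi(\sigma)B\,z^{-j}$ for large $|z|$. The Hankel matrix of this series is $\mathcal OT\mathcal R$, where $\mathcal O$ has block rows $CT^i$ and $\mathcal R$ has block columns $T^j\Phi(\sigma)B$, for $i,j\ge0$.

By the Cayley–Hamilton theorem, the inverse in (3.1) is a polynomial in $T$ for each fixed $s$. The columns of $\mathcal K_R$ are thus combinations of those of $\mathcal R$, and the rows of $\mathcal K_L$ are combinations of those of $\mathcal O\Phi(\sigma)$. By (2.2), both $\mathcal O$ and $\mathcal R$ have rank $n$. The McMillan degree is therefore
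$$\operatorname{rank}(\mathcal OT\mathcal R)=\operatorname{rank}T=\operatorname{rank}E=\operatorname{rank}\mathbb L. \qquad\blacksquare$$

## 4 Examples

Both examples are scalar, with all directions equal to $1$.

**Example 4.1 (a rectangular pencil).** Let $H(s)=1/s$, with $E=B=C=1$ and $A=0$. Take $\mu_1=2$ and $(\lambda_1,\lambda_2)=(1,\mathrm i)$. Then
$$\mathbb V=\mathcal K_L=\tfrac12,\qquad \mathbb W=\mathcal K_R=\begin{bmatrix}1&-\mathrm i\end{bmatrix},\qquad N(s)=\tfrac s2\begin{bmatrix}1&-\mathrm i\end{bmatrix}.$$
For $s\neq0$, the inner inverses of $N(s)$ are the columns $G=(g_1,g_2)^T$ with $g_1-\mathrm ig_2=2/s$. Each of them gives $\mathbb WG\mathbb V=1/s$.

Here $\mathcal K_R\mathcal K_R^T=0$. The pseudoinverse formula in [15] inverts this matrix, so for complex data it must be read with conjugate transposes. The proof of Theorem 2.1 does not meet this issue.

**Example 4.2 (singular $E$).** The function $H(s)=s$ has the realization
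$$E=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad A=I_2,\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-1&0\end{bmatrix}.$$
It is minimal, since a realization of order one has a constant or strictly proper transfer function. Here $y_i^T=(1,\mu_i)$ and $x_j=-(\lambda_j,1)^T$, so (2.2) holds for two left and two right points, all distinct. Every entry of $\mathbb L$ equals $1$. Hence $\operatorname{rank}\mathbb L=1$, which is the McMillan degree, although $n=2$.

## 5 Conclusion

Each entry of the Loewner pencil is the line through two data values, and the corresponding entry of $\mathcal K_L(sE-A)\mathcal K_R$ is the same line. When both Krylov matrices have rank $n$, they preserve rank and can be cancelled. These two observations give the factorization, the rank, the transfer function and the eigenvectors. They also show that the recovery formula needs only the first of the four Penrose equations.
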